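\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\begin{document}

\title{A short proof of the local convergence of Newton's method for generalized equations with monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Newton's method for the inclusion $F(x)+T(x)\ni0$ in a Hilbert space, with $F$ continuously differentiable and $T$ maximal monotone. We give a short proof of G.~N.~Silva's theorem on quadratic convergence, with optimal radius, under a majorant condition. After a normalization, the Newton step is the fixed point of a contraction built from the resolvent of $T$. One application of the contraction principle then shows that the step exists, is unique and satisfies the sharp error bound.
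\end{abstract}

\section{Introduction}
Let $H$ be a Hilbert space, $\Omega\subseteq H$ an open set, $F:\Omega\to H$ a continuously differentiable function and $T:H\rightrightarrows H$ a maximal monotone operator. The generalized equation
\begin{equation}\label{eq:ge}
F(x)+T(x)\ni0
\end{equation}
is a nonlinear equation if $T\equiv\{0\}$, and a variational inequality if $T$ is the subdifferential of a proper lower semicontinuous convex function. Following Josephy \cite{Josephy}, Newton's method for \eqref{eq:ge} linearizes $F$ and leaves $T$ as it is:
\begin{equation}\label{eq:newton}
F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni0,\qquad k=0,1,\ldots.
\end{equation}

For $T\equiv\{0\}$, the optimal convergence radius was found by Traub and Wo\'zniakowski \cite{TW} under a Lipschitz condition, by X.~Wang \cite{XWang} under an averaged one, and by Ferreira \cite{Ferreira} under a majorant condition. For monotone $T$, the method was studied by Uko \cite{Uko} and J.~Wang \cite{JWang}, and Silva \cite[Theorem~4]{Silva} proved the counterpart of Ferreira's theorem. Argyros and George \cite{AG} refined the estimates using restricted convergence domains and, like Silva, the Banach perturbation lemma. Ferreira and Silva \cite{FS} treated strongly regular inclusions by Robinson's perturbation lemma \cite{Robinson}, obtaining convergence in a ball of unspecified radius.

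The proof in \cite{Silva} inverts the symmetric part of $F'(x)$ for every $x$ near the solution, shows that it is positive, and deduces that $F'(x)$ is coercive. It then quotes a solvability lemma from \cite{Uko} to define the Newton step, and estimates the step by a monotonicity argument. A second such argument gives uniqueness of the solution. In this paper one contraction replaces all these stages. We normalize the problem so that the derivative at the solution is self-adjoint with norm one, and show that
\[
y\longmapsto(I+T)^{-1}\bigl(y-F(x)-F'(x)(y-x)\bigr)
\]
is a contraction of $H$. Its fixed point is the Newton step, and the standard bound for that fixed point is exactly the majorant estimate. No inverse or coercivity estimate is needed away from the solution. The only result on monotone operators that we use is Minty's theorem, which is the special case of Uko's lemma in which the linear part is the identity.

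The tools are classical. The map above is the forward--backward map \cite{LM} of the linearized problem, and existence proofs by contractions of this kind are familiar from \cite{LS}. Dontchev \cite{Dontchev} located Newton steps by a fixed point theorem centered at the solution, using a local inverse of the linearized inclusion on a sufficiently small neighborhood. Our point is that, after normalization, the resolvent does this on the whole optimal ball and with no loss in the constants. The scalar estimates and the extremal example are adapted from \cite{Ferreira,FG,XWang}; we include their proofs.

Section~\ref{sec:pre} collects three standard facts. The theorem is stated in Section~\ref{sec:main}, the contraction is studied in Section~\ref{sec:basic}, and the proof is completed in Section~\ref{sec:proof}. Section~\ref{sec:cases} treats two particular majorant functions.

\section{Preliminaries}\label{sec:pre}
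Throughout, $H\neq\{0\}$ is a real Hilbert space, $I$ is its identity, and $B(x,\delta)$ is the open ball with center $x$ and radius $\delta$. For a bounded linear operator $G$ on $H$ we put $\widehat G:=(G+G^*)/2$. We call $G$ \emph{positive} if $G=G^*$ and $\langle Gh,h\rangle\ge0$ for all $h\in H$, and \emph{invertible} if it has a bounded inverse defined on $H$.

\begin{definition}
A set $M\subset H\times H$ is monotone if $\langle u-v,x-y\rangle\ge0$ for all $(x,u),(y,v)\in M$. An operator $T:H\rightrightarrows H$ is maximal monotone if its graph is maximal among monotone sets.
\end{definition}

\begin{lemma}[Minty's theorem \cite{Minty}]\label{le:minty}
If $T$ is maximal monotone, then its resolvent $J:=(I+T)^{-1}$ is single-valued and defined on all of $H$, and $\|J(u)-J(v)\|\le\|u-v\|$ for all $u,v\in H$.
\end{lemma}

\begin{lemma}[Contraction principle]\label{le:contr}
If $\Phi:H\to H$ is Lipschitz with constant $1-c$, where $0<c\le1$, then $\Phi$ has exactly one fixed point $y$, and $\|y-z\|\le\|\Phi(z)-z\|/c$ for every $z\in H$.
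\end{lemma}

\begin{lemma}\label{le:pos}
Let $A$ be positive and invertible with $\|A\|=1$, and let $m:=1/\|A^{-1}\|$. Then $\|I-A\|\le1-m$.
\end{lemma}
\begin{proof}
For $\|h\|=1$ and $u:=h-mA^{-1}h$ we have
\[
0\le\langle Au,u\rangle=\langle Ah,h\rangle-2m+m^2\langle h,A^{-1}h\rangle\le\langle Ah,h\rangle-m.
\]
Thus $0\le\langle(I-A)h,h\rangle\le1-m$ on the unit sphere. As $I-A$ is self-adjoint, the claim follows.
\end{proof}

\section{Local analysis of Newton's method}\label{sec:main}
We now state Silva's theorem, in which a scalar function $f$ controls the variation of $F'$ along the rays issuing from the solution.

\begin{theorem}\label{th:main}
Let $\Omega\subseteq H$ be open, $F:\Omega\to H$ continuously Fr\'echet differentiable and $T:H\rightrightarrows H$ maximal monotone. Let $x^*\in\Omega$ be a solution of \eqref{eq:ge} at which $\widehat{F'(x^*)}$ is positive and invertible. Take $0<R\le+\infty$ and put $\kappa:=\sup\{t\in[0,R):B(x^*,t)\subset\Omega\}$. Assume that a twice continuously differentiable function $f:[0,R)\to\mathbb R$ satisfies
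\begin{equation}\label{eq:maj}
\|\widehat{F'(x^*)}^{-1}\|\,\|F'(x)-F'(x^*+\tau(x-x^*))\|\le f'(\|x-x^*\|)-f'(\tau\|x-x^*\|)
\end{equation}
whenever $\tau\in[0,1]$ and $x\in B(x^*,\kappa)$, together with
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing.
\end{itemize}
Define
\[
\nu:=\sup\{t\in[0,R):f'(t)<0\},\quad
\rho:=\sup\Bigl\{t\in(0,\nu):\frac{f(t)}{tf'(t)}-1<1\Bigr\},\quad
r:=\min\{\kappa,\rho\}.
\]
Then $r>0$, and $x^*$ is the only solution of \eqref{eq:ge} in $B(x^*,r)$. For each $x_0\in B(x^*,r)\setminus\{x^*\}$, the iteration \eqref{eq:newton} determines a unique sequence $\{x_k\}$, which stays in $B(x^*,r)$ and converges to $x^*$. The sequence
\[
t_0:=\|x_0-x^*\|,\qquad t_{k+1}:=|t_k-f(t_k)/f'(t_k)|,\qquad k=0,1,\ldots,
\]
is well defined, lies in $(0,r)$ and decreases strictly to $0$. The quotients $t_{k+1}/t_k^2$ decrease strictly, and
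\begin{equation}\label{eq:rate}
\|x_{k+1}-x^*\|\le\frac{t_{k+1}}{t_k^2}\,\|x_k-x^*\|^2,\qquad
\frac{t_{k+1}}{t_k^2}\le\frac{f''(t_0)}{2|f'(t_0)|},\qquad k=0,1,\ldots.
\end{equation}
Finally, when $f(\rho)/(\rho f'(\rho))-1=1$ and $\rho<\kappa$, the convergence radius $r=\rho$ is optimal.
\end{theorem}

\begin{remark}
In \cite{Silva}, maximal monotonicity of $T$ is a standing assumption and $F'(x^*)$ itself is assumed positive. Uniqueness is asserted there in the ball of radius $\min\{r,\sigma\}$, where $\sigma:=\sup\{t\in(0,\kappa):f(t)<0\}$. So Theorem~\ref{th:main} contains all of \cite[Theorem~4]{Silva}.
\end{remark}

\begin{remark}\label{re:opt}
As in \cite{Ferreira}, to which \cite{Silva} refers on this point, optimality means that no larger radius works for all problems satisfying the hypotheses with the given $f$ and $\kappa$. It cannot refer to each problem separately, since for affine $F$ one step reaches $x^*$ from any point of $\Omega$.
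\end{remark}

{\it The hypotheses of Theorem~\ref{th:main} are in force for the rest of this section.}

\subsection{Basic results}\label{sec:basic}
We begin with the majorant function. By {\bf h1} and {\bf h2}, we have $\nu>0$ and $f'<0$ on $[0,\nu)$. Put
\[
q(t):=\frac1{|f'(t)|}\int_0^1sf''(st)\,ds,\qquad t\in[0,\nu).
\]
The function $tf'(t)-f(t)$ vanishes at $0$ and has derivative $tf''(t)$, so
\begin{equation}\label{eq:q}
q(t)\,t^2=\frac{tf'(t)-f(t)}{|f'(t)|}=\frac{f(t)}{f'(t)}-t.
\end{equation}

\begin{proposition}\label{pr:q}
The function $q$ is strictly increasing, and $0<q(t)\le f''(t)/(2|f'(t)|)$ on $(0,\nu)$. Furthermore, $\rho>0$ and $tq(t)<1$ on $(0,\rho)$.
\end{proposition}
\begin{proof}
By {\bf h2}, $f''$ is nonnegative, nondecreasing, and not identically zero on any interval. Hence the integral defining $q$ is nondecreasing in $t$, positive for $t>0$, and at most $f''(t)/2$. Since $|f'|$ decreases strictly on $[0,\nu)$, the first assertion follows. By \eqref{eq:q}, $\rho=\sup\{t\in(0,\nu):tq(t)<1\}$. As $tq(t)$ is increasing and tends to $0$ with $t$, the second assertion follows too.
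\end{proof}

Next we normalize the problem. Let $S:=F'(x^*)-\widehat{F'(x^*)}$ and $\lambda:=1/\|\widehat{F'(x^*)}\|$, and replace
\[
(F,T)\qquad\text{by}\qquad\bigl(\lambda(F-S),\ \lambda(T+S)\bigr).
\]
(Under the hypotheses of \cite{Silva} we have $S=0$, and this is just a rescaling.) The left sides of \eqref{eq:ge} and \eqref{eq:newton} are multiplied by $\lambda$, and \eqref{eq:maj} is unchanged. Maximal monotonicity is preserved: since $\langle Sh,h\rangle=0$ for all $h$, the bijection $(x,u)\mapsto(x,\lambda(u+Sx))$ of $H\times H$ multiplies each product $\langle u-v,x-y\rangle$ by $\lambda$. We may therefore assume that $F'(x^*)$ \emph{is positive and invertible, with norm one}.

The following lemma is the main step of the proof.

\begin{lemma}\label{le:step}
Let $x\in B(x^*,r)$ and $t:=\|x-x^*\|$. Exactly one $y\in H$ satisfies
\begin{equation}\label{eq:step}
F(x)+F'(x)(y-x)+T(y)\ni0,
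\end{equation}
and for this point $\|y-x^*\|\le q(t)\,t^2$.
\end{lemma}
\begin{proof}
Let $m:=1/\|F'(x^*)^{-1}\|$ and let $J$ be the resolvent of Lemma~\ref{le:minty}. The solutions of \eqref{eq:step} are precisely the fixed points of
\[
\Phi:H\to H,\qquad\Phi(y):=J\bigl(y-F(x)-F'(x)(y-x)\bigr).
\]
Since $J$ is nonexpansive, $\Phi$ is Lipschitz with constant $\|I-F'(x)\|$. By Lemma~\ref{le:pos} and \eqref{eq:maj} with $\tau=0$,
\[
\|I-F'(x)\|\le\|I-F'(x^*)\|+\|F'(x^*)-F'(x)\|\le1-m+m\bigl(f'(t)+1\bigr)=1-m|f'(t)|<1.
\]
Because $x^*$ solves \eqref{eq:ge}, we have $x^*=J(x^*-F(x^*))$. Nonexpansiveness and \eqref{eq:maj} now give
\begin{align*}
\|\Phi(x^*)-x^*\|&\le\|F(x^*)-F(x)+F'(x)(x-x^*)\|\\
&=\Bigl\|\int_0^1\bigl[F'(x)-F'(x^*+\tau(x-x^*))\bigr](x-x^*)\,d\tau\Bigr\|\\
&\le m\int_0^1\bigl[f'(t)-f'(\tau t)\bigr]\,t\,d\tau=m\bigl(tf'(t)-f(t)\bigr).
\end{align*}
By Lemma~\ref{le:contr} with $z=x^*$, and by \eqref{eq:q}, $\Phi$ has exactly one fixed point $y$, and
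\[
\|y-x^*\|\le\frac{m\bigl(tf'(t)-f(t)\bigr)}{m|f'(t)|}=q(t)\,t^2.\qedhere
\]
\end{proof}

For the optimality of the radius we use the odd extension of $f$, as in \cite{Ferreira} and \cite[Remark~2]{FG}, with its sign reversed to make the derivative at the solution positive.

\begin{lemma}\label{le:opt}
Let $f(\rho)/(\rho f'(\rho))-1=1$ and $\rho<\kappa$. Then some problem satisfying the hypotheses of Theorem~\ref{th:main}, with the same $f$ and $\kappa$, has a nonconvergent Newton sequence with $\|x_0-x^*\|=\rho$.
\end{lemma}
\begin{proof}
Take $H=\mathbb R$, $\Omega=(-\kappa,\kappa)$, $T\equiv\{0\}$, $x^*=0$ and $F(x)=-\operatorname{sgn}(x)f(|x|)$. Then $F(0)=0$, the derivative $F'(x)=-f'(|x|)$ is continuous, $F'(0)=1$, and \eqref{eq:maj} holds with equality. By assumption $F(\pm\rho)/F'(\pm\rho)=\pm2\rho$, so the Newton sequence starting at $\rho$ is $\rho,-\rho,\rho,\ldots$.
\end{proof}

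\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}
\begin{proof}
Since $\Omega$ is open, $\kappa>0$. By Proposition~\ref{pr:q}, $r>0$ and $\theta:=t_0q(t_0)<1$. Suppose that $x_k$ and $t_k$ are defined, with $0<t_k\le t_0$ and $\|x_k-x^*\|\le t_k$, as is the case for $k=0$. By \eqref{eq:q} and Proposition~\ref{pr:q},
\[
0<t_{k+1}=q(t_k)\,t_k^2\le\theta t_k.
\]
By Lemma~\ref{le:step}, $x_{k+1}$ exists and is unique and, because $q$ is increasing,
\[
\|x_{k+1}-x^*\|\le q(t_k)\,\|x_k-x^*\|^2\le t_{k+1}.
\]
By induction, both sequences are well defined, $\{t_k\}$ is positive and strictly decreasing, and $\|x_k-x^*\|\le t_k\le\theta^kt_0<r$ for all $k$. In particular $t_k\to0$ and $x_k\to x^*$. By Proposition~\ref{pr:q}, the quotients $t_{k+1}/t_k^2=q(t_k)$ decrease strictly and are at most $q(t_0)\le f''(t_0)/(2|f'(t_0)|)$. Together with the last display, this proves \eqref{eq:rate}.

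If some $x_0\in B(x^*,r)\setminus\{x^*\}$ solved \eqref{eq:ge}, its Newton sequence would be constant and could not converge to $x^*$. Hence $x^*$ is the only solution in $B(x^*,r)$. The optimality of the radius is Lemma~\ref{le:opt}.
\end{proof}

\section{Some special cases}\label{sec:cases}
We end by computing $q$ and $\rho$ for the two majorant functions considered in \cite[Section~4]{Silva}. Here $F$, $T$ and $x^*$ are as in the first two sentences of Theorem~\ref{th:main}, and
\[
\beta:=\|\widehat{F'(x^*)}^{-1}\|,\qquad d:=\sup\{t>0:B(x^*,t)\subset\Omega\}.
\]
Optimality is understood as in Remark~\ref{re:opt}.

\subsection{Under a Lipschitz-type condition}
The radius in the next result is the one found in \cite{TW} for equations.

\begin{theorem}
Let $K>0$, and suppose that $\beta\|F'(x)-F'(y)\|\le K\|x-y\|$ for all $x,y\in\Omega$. If $0<t_0:=\|x_0-x^*\|<\min\{d,2/(3K)\}$, then \eqref{eq:newton} defines a unique sequence, which converges to $x^*$ and satisfies
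\[
\|x_{k+1}-x^*\|\le\frac{K}{2(1-Kt_0)}\,\|x_k-x^*\|^2,\qquad k=0,1,\ldots.
\]
The radius $2/(3K)$ is optimal when it is less than $d$.
\end{theorem}
\begin{proof}
The function $f(t)=Kt^2/2-t$ on $[0,+\infty)$ satisfies \eqref{eq:maj}, {\bf h1} and {\bf h2}. Here $q(t)=K/(2(1-Kt))$, and $tq(t)=1$ at $\rho=2/(3K)$. Apply Theorem~\ref{th:main}.
\end{proof}

\subsection{Under a Smale-type condition}
For analytic $F$, bounds on the derivatives at $x^*$ suffice. We scale them as Smale \cite{Smale} does for equations, so the factor $\beta$ falls inside the root defining $\gamma$, whereas \cite{Silva} writes it outside.

\begin{theorem}
Let $F$ be analytic and $\gamma>0$, and suppose that $\beta\|F^{(n)}(x^*)\|\le n!\,\gamma^{n-1}$ for all $n\ge2$. If $0<t_0:=\|x_0-x^*\|<\min\{d,(5-\sqrt{17})/(4\gamma)\}$, then \eqref{eq:newton} defines a unique sequence, which converges to $x^*$ and satisfies
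\[
\|x_{k+1}-x^*\|\le\frac{\gamma}{2(1-\gamma t_0)^2-1}\,\|x_k-x^*\|^2,\qquad k=0,1,\ldots.
\]
The radius $(5-\sqrt{17})/(4\gamma)$ is optimal when it is less than $d$.
\end{theorem}
\begin{proof}
Take $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t=-t+\sum_{n\ge2}\gamma^{n-1}t^n$, which satisfies {\bf h1} and {\bf h2}. The Taylor series of $F'$ at $x^*$ converges on $B(x^*,1/\gamma)$, and by analytic continuation along segments it represents $F'$ on $B(x^*,\kappa)$. So for $t=\|x-x^*\|<\kappa$ and $\tau\in[0,1]$,
\[
\beta\|F'(x)-F'(x^*+\tau(x-x^*))\|\le\sum_{n\ge2}n(\gamma t)^{n-1}(1-\tau^{n-1})=f'(t)-f'(\tau t),
\]
which is \eqref{eq:maj}. By \eqref{eq:q}, $q(t)=\gamma/(2(1-\gamma t)^2-1)$, and $tq(t)=1$ at $\rho=(5-\sqrt{17})/(4\gamma)$. Apply Theorem~\ref{th:main}.
\end{proof}

\end{document}
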